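# A Saddle-Point Proof of the Optimal Policy with Compliance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Marmer, and Song (2025) derive the maximin treatment policy for a policymaker who has a limited budget and does not know individuals' incentives to participate. We give a simpler, self-contained proof of their main theorem. We write down one utility function and show that it forms a saddle point with their policy. A single chain of inequalities then covers both binding and slack budgets, without solving for the worst case of any competing policy. The printed theorem contains a factor-of-two mismatch between its utility class and its dominance threshold, and is false unless this is corrected. Our proof covers the correction of either one.

**Key words:** Policy learning; Almost stochastic dominance; Least favorable utility; Saddle point

**JEL Classification:** C44, D81

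## 1. Introduction

A treatment policy decides who receives an offer, but the recipients decide who is treated. For example, a training program may raise employment on average and still be refused by workers who dislike its risks. Chan, Marmer, and Song (2025), henceforth CMS, study a policymaker (PM) who can learn outcome distributions and costs from an experiment, but cannot learn the preferences of the population she serves. Their main result, Theorem 2.1, describes her maximin policy. She first selects the groups that accept treatment under every admissible utility function, and then serves them in decreasing order of benefit per unit of cost.

The proof in CMS solves the inner minimization for every policy before maximizing, and has four parts. The theorem of Leshno and Levy (2002) identifies the groups that always accept. A constant utility function converts the budget constraint into one under full compliance (their Lemma 2.1). A partition into three groups gives the worst-case value of each feasible policy (their Lemma 2.2). Finally, the binding and slack budgets are treated separately, the former with a Lagrange multiplier. We know of no other proof.

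In this paper, we show that the inner minimization need not be solved. To rule out a competing policy, it is enough to evaluate it at one unfavorable utility function, and the same function works for all competitors. We give this function by a formula. The two lemmas of CMS then become unnecessary, and the two budget regimes are handled by the same inequalities. We do not assume the Leshno–Levy theorem: our only lemma proves what is needed from Fubini's theorem. The formula also settles a point that CMS leave implicit, namely that a refusing utility can be chosen both differentiable in the outcome and measurable in the covariates.

The statement in CMS needs a correction. They bound the ratio of marginal utilities by $(2-\epsilon)/\epsilon$ and admit the groups whose dominance violation is at most $\epsilon$. The threshold that matches this bound is $\epsilon/2$. We show that the printed theorem fails for every $\epsilon\in(0,1]$, and we prove it with the constants matched, for arbitrary covariate distributions and arbitrary outcome distributions on the outcome interval.

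Our ingredients have a long history. The characterization of almost first-order stochastic dominance is due to Leshno and Levy (2002), and the two-valued marginal utility from which we start is the usual extremal function for that order. See Müller et al. (2017) for related orders, and Müller and Wiesel (2026) for a general version obtained from optimal transport duality. Smoothing the test functions of a stochastic order by convolution is studied by Denuit and Müller (2002). Certifying a minimax rule by a least favorable state goes back to Wald (1950).

Our comparison of policies uses the inequality of Neyman and Pearson (1933), which also solves the fractional knapsack problem (Dantzig, 1957). With known take-up, threshold rules of this kind appear in Bhattacharya and Dupas (2012), Luedtke and van der Laan (2016), Qiu et al. (2022), and Sun et al. (2025). Citing one of these would shorten the last part of the CMS proof but leave the other three in place. Our contribution is the explicit least favorable utility and the observation that it alone certifies optimality.

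Section 2 sets out the problem, constructs this utility, and states the theorem and its extension to soft budget constraints. Section 3 gives a numerical example showing that the correction is necessary. Appendix A contains the proofs.

## 2. Maximin Treatment Assignments with Unknown Take-Up

### 2.1. The Policy Problem

We use the model of CMS. An individual has potential outcomes $Y(0),Y(1)\in[-M,M]$ and a payoff state $V=(X,V_{-X})$, of which the PM sees only $X\in\mathcal X$. An offer costs $C_O\ge0$, and an accepted offer costs a further $C_T\ge 0$. An individual with utility $u(y,V)$ accepts when the expected utility of $Y(1)$ given $V$ is at least that of $Y(0)$. Let $\pi_u(x)$ be the probability of acceptance given $X=x$.

**Assumption 2.1** (Conditional Independence)**.** Given $X$, each of the pairs $(Y(1),Y(0))$ and $(C_O,C_T)$ is independent of $V_{-X}$.

Let $F_d(\cdot\mid x)$ be the conditional CDF of $Y(d)$, and define the gain from treatment under a function $h$ by

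$$G(h\mid x):=\int h(y)\,dF_1(y\mid x)-\int h(y)\,dF_0(y\mid x).$$

By Assumption 2.1, an individual in state $v=(x,v_{-x})$ accepts if and only if $G(u(\cdot,v)\mid x)\ge0$.

The PM values outcomes through a function $q(y,x)$. Write

$$\tau(x):=\mathbf E[q(Y(1),X)-q(Y(0),X)\mid X=x],$$

and let $c_O(x)$ and $c_T(x)$ be the conditional means of the two costs. Put $c:=c_O+c_T$ and $\rho:=\tau/c$. So that these objects are well defined, $\tau(X)$ and $c(X)$ are integrable and $c>0$. Inside expectations, we omit the argument $X$.

A policy is a measurable map $g:\mathcal X\to[0,1]$ giving the probability of an offer. This includes all deterministic policies. For a budget $B>0$,[1] the objective in equation (2.5) of CMS is

$$W(g,u):=\begin{cases}\mathbf E[g\tau\pi_u], & \text{if } \mathbf E[g(c_O+c_T\pi_u)]\le B,\\ -\infty, & \text{otherwise.}\end{cases}\tag{2.1}$$

A policy is *optimal* if it maximizes $\inf_{u\in\mathcal U}W(g,u)$, with $\mathcal U$ defined below. CMS also assume that $F_0$, $F_1$, and $c$ transfer from a source population. That assumption lets the PM compute the policy and is not needed for its optimality.

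[1] The case $B=0$ is covered by the remark after the proof of Theorem 2.1.

### 2.2. Stochastic-Dominance Characterization of Take-Up

2.2.1. **Admissible Utilities.** For $\eta\in(0,1/2]$, let $\mathcal H(\eta)$ consist of the non-decreasing differentiable functions $h$ with

$$\sup_{[-M,M]}h'\le\frac{1-\eta}{\eta}\,\inf_{[-M,M]}h'.$$

Let $\mathcal H(0)$ consist of all non-decreasing functions on $[-M,M]$.

**Assumption 2.2** (Utilities)**.** For some $\eta\in[0,1/2]$, $\mathcal U$ is the set of measurable functions $u$ such that $u(\cdot,v)\in\mathcal H(\eta)$ for every $v$.

The class $\mathcal H_\epsilon$ of CMS, $\epsilon\in[0,1]$, is exactly $\mathcal H(\epsilon/2)$. Thus Assumption 2.2 is their Assumption 2.3 with $\eta=\epsilon/2$.

With $\Delta(y\mid x):=F_1(y\mid x)-F_0(y\mid x)$ and $0/0:=0$, define

$$\delta(x):=\frac{\int[\Delta(y\mid x)]^+dy}{\int|\Delta(y\mid x)|\,dy}\quad\text{and}\quad\mathcal X_c:=\{x:\delta(x)\le\eta\}.$$

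We write $I(x):=\mathbf 1\{x\in\mathcal X_c\}$.

2.2.2. **A Least Favorable Utility.** Treatment is least attractive to someone whose marginal utility is high where $\Delta>0$ and low elsewhere. Accordingly, set

$$s(y,x):=\begin{cases}1-\eta,&\text{if }\Delta(y\mid x)>0,\\ \eta,&\text{otherwise,}\end{cases}\qquad h_x(y):=\int_0^y s(t,x)\,dt,$$

and

$$m(x):=\int s(y,x)\Delta(y\mid x)\,dy=\int[\Delta(y\mid x)]^+dy-\eta\int|\Delta(y\mid x)|\,dy.$$

The last expression shows that $\mathcal X_c=\{x:m(x)\le0\}$.

The number $m(x)$ is the expected loss from treatment under $h_x$. This function may have kinks, so we average it over a window whose width is the loss itself. For $v=(x,v_{-x})$, let

$$u^*(y,v):=\begin{cases}\dfrac1{m(x)}\displaystyle\int_y^{y+m(x)}h_x(t)\,dt,&\text{if }x\notin\mathcal X_c,\\[2mm] y,&\text{if }x\in\mathcal X_c.\end{cases}\tag{2.2}$$

Averaging removes the kinks and preserves at least half of the loss. This gives the following lemma.

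**Lemma 2.1.** *Under Assumptions 2.1–2.2,*

*(i) $\pi_u\ge I$ for every $u\in\mathcal U$;*

*(ii) $u^*\in\mathcal U$ and $\pi_{u^*}=I$.*

### 2.3. Optimal Policy

Define the cost of serving the groups in $\mathcal X_c$ with returns above $k$, and the corresponding threshold:

$$\beta(k):=\mathbf E[Ic\,\mathbf 1\{\rho>k\}]\quad\text{and}\quad k^*:=\inf\{k\ge0:\beta(k)\le B\}.$$

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.2 hold. Define $g^*$ as follows, where $r:\mathcal X\to[0,1]$ is measurable.*

*(i) If $k^*>0$, let*

$$g^*(x)=\begin{cases}1&\text{if }x\in\mathcal X_c,\ \rho(x)>k^*,\\ r(x)&\text{if }x\in\mathcal X_c,\ \rho(x)=k^*,\\0&\text{otherwise,}\end{cases}\qquad\text{with }\ \mathbf E[Icr\,\mathbf 1\{\rho=k^*\}]=B-\beta(k^*).$$

*(ii) If $k^*=0$, let*

$$g^*(x)=\begin{cases}1&\text{if }x\in\mathcal X_c,\ \tau(x)>0,\\ r(x)&\text{if }x\notin\mathcal X_c,\ \tau(x)>0,\\0&\text{otherwise,}\end{cases}\qquad\text{with }\ \mathbf E[(1-I)cr\,\mathbf 1\{\tau>0\}]\le B-\beta(0).$$

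*Such an $r$ exists, and $g^*$ is optimal for every such $r$. Moreover, for all policies $g$ and all $u\in\mathcal U$,*

$$W(g,u^*)\le W(g^*,u^*)\le W(g^*,u).\tag{2.3}$$

The saddle-point property (2.3) is stronger than optimality. It says that the PM could do no better even if she were told that the utility is $u^*$. Note that $u^*$ need not be the worst case for a competing policy, such as one that makes offers to groups with $\tau<0$. An upper bound on the competitor's worst case is all that we need.

The statement differs from Theorem 2.1 of CMS in two respects. First, $\mathcal X_c$ and $\mathcal U$ use the same parameter $\eta$. Taking $\eta=\epsilon/2$ keeps their utility class and replaces their threshold by $\epsilon/2$. Taking $\eta=\epsilon\le1/2$ keeps their threshold and restores the Leshno–Levy bound $(1-\epsilon)/\epsilon$. Their proof rests on the claim, in their (2.9), that $\{x:\delta(x)\le\epsilon\}$ is the set of groups that always accept. Whenever this claim is true, Lemma 2.1 shows that their set equals ours, so Theorem 2.1 gives their statement as printed. This is always the case for $\epsilon=0$.

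Second, CMS require equality in the condition on $r$ in (ii), which has no solution when $B$ is large. Our inequality admits every $r$ that they admit. We also assign zero to the groups outside $\mathcal X_c$ with $\tau\le0$, as they do in their proof.

### 2.4. Soft Budget Constraints

CMS also let the PM overspend at a penalty of $\overline\lambda>0$ per unit, which leads to the objective

$$W_{\mathcal L}(g):=\inf_{u\in\mathcal U}\ \inf_{\lambda\in[0,\overline\lambda]}\Big\{\mathbf E[g\tau\pi_u]+\lambda\big(B-\mathbf E[g(c_O+c_T\pi_u)]\big)\Big\}.$$

The same $u^*$ gives the maximizer in their equation (2.11), without their Lemma 2.3.

**Corollary 2.1.** *Under Assumptions 2.1–2.2, $W_{\mathcal L}$ is maximized by $g^*$ if $k^*\le\overline\lambda$, and by $I\,\mathbf 1\{\rho>\overline\lambda\}$ otherwise.*

## 3. Numerical Illustration

We show that the threshold $\epsilon$ cannot be combined with the class $\mathcal H_\epsilon=\mathcal H(\epsilon/2)$. Fix $\epsilon\in(0,1]$ and put $p:=3\epsilon/4$. There are two equally likely groups, $\mathcal X=\{1,2\}$, with $M=1$, $Y(0)=0$, $C_O=1$, $C_T=0$, and $B=1/2$. In group 1, $Y(1)=-1$ with probability $p$ and $Y(1)=1$ otherwise. In group 2, $Y(1)=1$.

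Take the qualification objective of CMS, $q(y,x)=\mathbf 1\{y>0\}w(x)$, with $w(1)=2/(1-p)$ and $w(2)=1$. Then $\rho(1)=2$ and $\rho(2)=1$. Since $\Delta(\cdot\mid1)$ equals $p$ on $[-1,0)$ and $p-1$ on $[0,1)$, we have $\delta(1)=p$. Also, $\delta(2)=0$.

The printed rule admits both groups, because $p\le\epsilon$. It has $k^*=1$ and $r(2)=0$, so it spends the whole budget on group 1. However, $p>\epsilon/2$, so group 1 refuses under the admissible utility $u^*$. (For $\epsilon=1$, the utility $u(y,v)=y$ already gives this group a gain of $-1/2$.) The printed rule therefore has worst-case value $0$. The rule in Theorem 2.1 makes offers only to group 2 and guarantees $1/2$.

## Appendix A. Proofs

**Proof of Lemma 2.1:** Let $h$ be Lipschitz on $[-M,M]$. Integrate the identity $h(y)=h(M)-\int_{-M}^M h'(t)\mathbf 1\{y\le t\}\,dt$ against $F_1(\cdot\mid x)$ and $F_0(\cdot\mid x)$, and subtract. By Fubini's theorem,

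$$G(h\mid x)=-\int_{-M}^M h'(t)\Delta(t\mid x)\,dt.\tag{A.1}$$

(i) Let $m(x)\le0$ and $h\in\mathcal H(\eta)$. We must show that $G(h\mid x)\ge0$.

If $\eta>0$, put $b:=\eta^{-1}\inf_{[-M,M]}h'\ge0$. Then $b\eta\le h'\le b(1-\eta)$, so $h$ is Lipschitz and $h'\Delta\le bs\Delta$ pointwise. By (A.1), $G(h\mid x)\ge-b\,m(x)\ge0$.

If $\eta=0$, then $\int[\Delta(y\mid x)]^+dy=0$, so $F_1(\cdot\mid x)\le F_0(\cdot\mid x)$ by right-continuity. Each set $\{h>t\}$ is an upper interval and hence has at least as much mass under $F_1$ as under $F_0$. Integrating over $t$ gives $G(h\mid x)\ge0$.

(ii) The function $\Delta$ is right-continuous in $y$ and measurable in $x$, hence jointly measurable. By Fubini's theorem, $m$, $h_x(y)$, and $u^*$ are measurable as well. For $x\in\mathcal X_c$, the function $u^*(y,v)=y$ belongs to $\mathcal H(\eta)$, and the individual accepts by (i).

Now let $m=m(x)>0$. Since $h_x$ is continuous and $\eta\le s\le1-\eta$, (2.2) gives

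$$\frac{\partial u^*(y,v)}{\partial y}=\frac{h_x(y+m)-h_x(y)}{m}\in[\eta,1-\eta]\quad\text{and}\quad0\le u^*(y,v)-h_x(y)\le\frac m2.$$

The first relation shows that $u^*(\cdot,v)\in\mathcal H(\eta)$. The second, together with (A.1) for $h_x$, yields

$$G(u^*(\cdot,v)\mid x)\le G(h_x\mid x)+\frac m2=-\frac m2<0.$$

Hence the individual refuses. ■

**Proof of Theorem 2.1:** By dominated convergence, the non-increasing function $\beta$ is right-continuous and tends to zero. Thus $k^*<\infty$ and $\beta(k^*)\le B$. If $k^*=0$, we may take $r=0$. If $k^*>0$, letting $k\uparrow k^*$ in $\beta(k)>B$ gives $\beta(k^*)+\mathbf E[Ic\,\mathbf 1\{\rho=k^*\}]\ge B$, so a constant $r\in[0,1]$ satisfies the condition in (i).

In both cases, the definition of $g^*$ gives

$$g^*\tau\ge0,\qquad\mathbf E[g^*c]\le B,\qquad g^*I(\tau-k^*c)=I(\tau-k^*c)^+,\qquad k^*\mathbf E[g^*Ic]=k^*B.\tag{A.2}$$

Since $\pi_u\le 1$, the second relation shows that $g^*$ meets the budget in (2.1) for every $u$.

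Take any $u\in\mathcal U$ and any policy $g$ with $W(g,u^*)>-\infty$. Because $\pi_{u^*}=I$ and $c_O\ge0$, the budget constraint at $u^*$ implies $\mathbf E[gIc]\le B$. Therefore,

$$\begin{aligned}
W(g,u^*)=\mathbf E[gI\tau]&\le k^*B+\mathbf E[gI(\tau-k^*c)]&&\text{since }\mathbf E[gIc]\le B,\\
&\le k^*B+\mathbf E[I(\tau-k^*c)^+]&&\text{since }0\le g\le1,\\
&=\mathbf E[g^*I\tau]=W(g^*,u^*)&&\text{by (A.2)},\\
&\le\mathbf E[g^*\pi_u\tau]=W(g^*,u)&&\text{since }\pi_u\ge I\text{ and }g^*\tau\ge0.
\end{aligned}\tag{A.3}$$

The first inequality in (2.3) is trivial when $W(g,u^*)=-\infty$, so (2.3) holds for all $g$ and $u$. It follows that $\inf_uW(g,u)\le W(g,u^*)\le\inf_uW(g^*,u)$ for every policy $g$. ■

*Remark.* We used $B>0$ only to obtain $k^*<\infty$. If $B=0$ and $k^*=\infty$, the rule is $g^*=0$. In that case, $\mathbf E[gIc]\le0$ forces $gI=0$ almost surely, so $W(g,u^*)\le0=W(g^*,u)$, and (2.3) still holds.

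**Proof of Corollary 2.1:** Let $k:=\min\{k^*,\overline\lambda\}$. Choosing $u=u^*$ and $\lambda=k$, and using $c_O+c_TI\ge Ic$, we obtain for every $g$

$$W_{\mathcal L}(g)\le kB+\mathbf E[I(\tau-kc)^+].$$

If $k^*\le\overline\lambda$, then $g^*$ attains this bound by (A.3), because it never exceeds the budget. If $k^*>\overline\lambda$, every offer made by $I\,\mathbf 1\{\rho>\overline\lambda\}$ is accepted under every $u$, at total cost $\beta(\overline\lambda)>B$. The infimum over $\lambda$ is then attained at $\overline\lambda$, and its value equals the bound. ■
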